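# Neural Collapse under Rescaled MSE Loss: Spherical 2-Designs and Benign Landscapes in Low Feature Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers with many classes are often trained with a *rescaled* mean squared error (MSE) loss, which gives the correct output a target $M$ and a weight $\alpha>1$. Zhou et al. (2022) determined the global minimizers of the unconstrained feature model for $\alpha=1$ and left the rescaled loss open. We determine them for every $\alpha>1$, all weight decay parameters, and every number of classes $K$ and feature dimension $d$, except when $K$ is odd and $d\in\{1,K-2\}$. For $d<K$, the class means of a nonzero minimizer form a spherical 2-design, and every such design occurs. We then prove that the loss has no spurious local minimizer when $2\le d\le K-3$, although nonzero solutions of its convex relaxation have rank at least $K-1$. For $K\ge10$, each of the dimensions $1$, $K-2$ and $K-1$ does admit spurious local minimizers. In the range $2\le d\le K-3$, the strict saddle property holds for all parameters if and only if neither $K-d$ nor $K-d+1$ divides $d-1$.

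## 1 Introduction

The MSE loss can compete with cross-entropy in training deep classifiers, but with many classes it needs to be rescaled so that the correct output counts more than the others [7, 8]. One way to understand this modification is to ask what it does to the last layer. Papyan, Han and Donoho [1, 2] observed that the last layer of a trained classifier develops a structure called *neural collapse* (NC):

- **(NC1)** All features of a class coincide with the class mean.
- **(NC2)** The class means form a simplex equiangular tight frame (ETF).
- **(NC3)** Each classifier vector is proportional to its class mean.
- **(NC4)** The classifier selects the nearest class mean.

Much of the theory uses the unconstrained feature model [3, 4], in which the features are free variables in $\mathbb R^d$. For cross-entropy with $K$ classes and $d>K$, Zhu et al. [5] proved that every critical point is an NC solution or a strict saddle.

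The work closest to ours is that of Zhou et al. [6]. They found the global minimizers of the unweighted MSE loss in every dimension. They also proved the strict saddle property for all $d$ without a bias, and for $d>K$ with a bias. They examined the rescaled loss through plots and experiments, and left its analysis open. Later work treats deeper models and imbalanced classes [11, 12, 13], and the landscape at $d=K$ [10], again with the unweighted square loss. The landscape theorem of [9] covers all smooth convex losses when $d>K$, while the description of minimizers in that paper excludes MSE.

When $d<K-1$, a simplex ETF does not fit in the feature space. For cross-entropy on the sphere, this regime has been related to packing problems [14, 15] and to the frame potential [16]. To our knowledge, neither the minimizers nor the landscape of the rescaled MSE loss were known there. General results on factored nuclear norm regularization [21, 22] do not apply, because they need the convex relaxation to have a solution of rank at most $d$.

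**Contributions.**

- **Global solutions.** We give the minimizers of the rescaled loss, with explicit constants, outside two parity cases (Theorem 3.1). For $d<K$, any weight $\alpha>1$ forces the class means of a nonzero minimizer to form a spherical 2-design.
- **Benign landscape in low dimension.** Without a bias, the loss is a strict saddle function for every $d$ (Theorem 3.2). With a bias, every local minimizer is global for $2\le d\le K-3$, with no condition on the rescaling or the weight decay (Theorem 3.3).
- **Sharpness.** We construct spurious local minimizers in the three remaining dimensions below $K$. We also construct non-strict saddles in every dimension where Theorem 3.3 allows them (Theorem 3.4).

Our landscape results are related to the theorem of Benedetto and Fickus [17] that the frame potential has no spurious local minimizer. The proof of Theorem 3.2 adapts their argument, in the form given in [18]. That argument uses the fact that a critical frame splits into mutually orthogonal pieces. A bias destroys this splitting, and most of our work goes into replacing it.

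## 2 The Problem Setup

### 2.1 Rescaled MSE Loss with Unconstrained Features

There are $K\ge2$ classes with $n$ samples each, and $N=Kn$. The classifier $W\in\mathbb R^{K\times d}$ has rows $w^j$, the bias is $b\in\mathbb R^K$, and the features $h_{k,i}$ are the columns of $H\in\mathbb R^{d\times N}$. We study the rescaled objective of [6, Section 2.2]:

$$
\begin{aligned}
f(W,H,b)={}&\frac1{2N}\sum_{k=1}^K\sum_{i=1}^n\Big[\alpha\big(\langle w^k,h_{k,i}\rangle+b_k-M\big)^2+\sum_{j\ne k}\big(\langle w^j,h_{k,i}\rangle+b_j\big)^2\Big]\\
&+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2+\frac{\lambda_b}2\|b\|^2 .
\end{aligned}\tag{1}
$$

Throughout, $\alpha>1$ and $M,\lambda_W,\lambda_H,\lambda_b>0$. The matrix of class means is $\bar H=[\bar h_1,\dots,\bar h_K]$, and we set

$$
\beta=\alpha-1,\qquad \lambda=\sqrt{KN\lambda_W\lambda_H},\qquad \tau=\frac{\alpha M}{\lambda},\qquad \rho=\frac1{1+\lambda_b}.
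$$

The model without a bias fixes $b=0$. For it we put $\rho=0$ and $1/\lambda_b=0$.

A *second-order critical point* has zero gradient and a positive semidefinite Hessian. We call $f$ a *strict saddle function* if every such point is a global minimizer. A local minimizer is *spurious* if it is not global.

### 2.2 Spherical 2-Designs

Let $\mathcal P_{K,d}$ be the set of rank-$d$ orthogonal projections $P\in\mathbb R^{K\times K}$ with

$$P\mathbf 1=0,\qquad P_{kk}=d/K\quad(1\le k\le K).$$

The Gram matrix of nonzero vectors $v_1,\dots,v_K\in\mathbb R^d$ is a multiple of such a $P$ exactly when the vectors have equal length, sum to zero, and form a tight frame, meaning $\sum_kv_kv_k^\top\propto I$. Such a family is a *spherical 2-design* [19]. We allow repeated points.

For $d=K-1$, the only element of $\mathcal P_{K,d}$ is $I-\mathbf 1\mathbf 1^\top/K$, which gives the simplex ETF. For $d=1$, the elements come from sign vectors with sum zero, so they exist exactly when $K$ is even. The map $P\mapsto I-\mathbf 1\mathbf 1^\top/K-P$ gives the same condition for $d=K-2$. For $2\le d\le K-3$, designs always exist [20], and our proof recovers this fact.

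## 3 Main Theoretical Results

### 3.1 Global Optimality Conditions

Define

$$t_d=\frac{K\tau+\beta d}{K+\beta(d+\rho)},\qquad t_*=\frac{\tau+\beta}{\alpha}.$$

**Theorem 3.1 (Global optimality conditions).** *Every global minimizer of (1) satisfies $h_{k,i}=\bar h_k$ for all $k,i$. If $\tau\le1+\beta\rho/K$, it has $W=0$ and $H=0$.*

*Suppose that $\tau>1+\beta\rho/K$, and that $d\notin\{1,K-2\}$ if $K$ is odd. Then $(W,H,b)$ is a global minimizer if and only if*

$$h_{k,i}=\bar h_k=\sqrt{\frac{\lambda_W}{n\lambda_H}}\;w^k\qquad\text{for all }k,i,$$

*and the applicable condition below holds.*

1. *If $d\le K-1$:*
$$\bar H^\top\bar H=K\lambda_W(t_d-1)P\ \text{ for some }P\in\mathcal P_{K,d},\qquad b=\frac{\lambda\rho\, t_d}{K}\mathbf 1 .$$
2. *If $d\ge K$ and $t_*\le1+1/\lambda_b$: the formulas of item 1 hold with $K-1$ in place of $d$.*
3. *If $d\ge K$ and $t_*>1+1/\lambda_b$:*
$$\bar H^\top\bar H=K\lambda_W\Big((t_*-1)I-\frac{\mathbf 1\mathbf 1^\top}{K\lambda_b}\Big),\qquad b=\frac{\lambda}{K\lambda_b}\mathbf 1 .$$

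The proof is in Appendix A. We make three comments.

- **Comparison with the unweighted loss.** Setting $\alpha=M=1$ and dropping the condition $P_{kk}=d/K$ gives the solutions in [6, Theorem 3.1].
- **What rescaling changes.** For $\alpha=1$ and $d<K-1$, every rank-$d$ projection with $P\mathbf 1=0$ is optimal. One optimal solution therefore places a simplex on $d+1$ classes and sends all other classes to the origin. Any $\alpha>1$ removes this solution and gives all class means the same length. Together with self-duality and the constant bias, this yields NC4. Changing $M$ alone has no such effect.
- **The parity cases.** If $K$ is odd and $d\in\{1,K-2\}$, no design exists, so the description in item 1 cannot hold. We do not determine the minimizers in these cases.

### 3.2 Characterizations of the Benign Global Landscape

We first treat the model without a bias.

**Theorem 3.2 (Benign landscape without bias).** *With $b$ fixed at $0$, the function $f$ is a strict saddle function for every $d\ge1$. If $\tau>1$ and $d\le K$, the class means of its global minimizers form an equal-norm tight frame.*

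The next theorem is our main landscape result.

**Theorem 3.3 (Benign landscape with bias).** *Let $2\le d\le K-3$. For all $\alpha>1$ and $M,\lambda_W,\lambda_H,\lambda_b>0$:*

1. *Every local minimizer of (1) is a global minimizer.*
2. *If neither $K-d$ nor $K-d+1$ divides $d-1$, then $f$ is a strict saddle function. In particular, this holds whenever $d\le K/2$.*

For $d\ge K$ the function $f$ is also a strict saddle function. This follows from the standard argument of [5, 9], which we recall in Lemma A.3.

Both theorems are proved in Appendix B. After eliminating $W$ and $b$, each class carries one scalar multiplier. We show that, once finitely many auxiliary coordinates are added, a critical point selects $d$ eigenvectors of a diagonal matrix compressed to a hyperplane. The Hessian is bounded above in terms of differences of the corresponding eigenvalues. Eigenvalue interlacing then leaves only a few possible selections, which we examine directly.

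### 3.3 Where Does the Landscape Fail to Be Benign?

**Theorem 3.4 (Sharpness).**

1. *Let $d\in\{1,K-1\}$ and $\tau>1$. For all sufficiently large $\lambda_b$, $f$ has a spurious local minimizer.*
2. *Let $K\ge10$, $d\in\{1,K-2\}$, $M>\lambda$ and $\lambda_b>0$. For all $\alpha>1$ sufficiently close to $1$, $f$ has a spurious local minimizer.*
3. *Let $2\le d\le K-3$ and $\tau>1$, and suppose that $K-d$ or $K-d+1$ divides $d-1$. For all sufficiently large $\lambda_b$, $f$ has a second-order critical point that is not a local minimizer.*

The proof is in Appendix C. For $K\ge10$, it follows that (1) is free of spurious local minimizers for all parameters **if and only if $d\notin\{1,K-2,K-1\}$**. In particular, adding a feature dimension can create spurious local minimizers.

## 4 Conclusion

With fewer features than classes, the rescaled MSE loss replaces the simplex ETF by a spherical 2-design whenever one exists. Outside three exceptional dimensions, every local minimizer is global. These results concern balanced classes and unconstrained features. It remains open to find the minimizers for odd $K$ and $d\in\{1,K-2\}$, and to determine exactly which parameters produce spurious local minimizers in the exceptional dimensions.

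## References

[1] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.

[2] X. Y. Han, V. Papyan, D. Donoho. Neural collapse under MSE loss: proximity to and dynamics on the central path. *ICLR*, 2022.

[3] D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619.

[4] C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. *PNAS*, 2021.

[5] Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, Q. Qu. A geometric analysis of neural collapse with unconstrained features. arXiv:2105.02375.

[6] J. Zhou, X. Li, T. Ding, C. You, Q. Qu, Z. Zhu. On the optimization landscape of neural collapse under MSE loss: global optimality with unconstrained features. arXiv:2203.01238.

[7] L. Hui, M. Belkin. Evaluation of neural architectures trained with square loss vs cross-entropy in classification tasks. *ICLR*, 2021.

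[8] A. Demirkaya, J. Chen, S. Oymak. Exploring the role of loss functions in multiclass classification. *CISS*, 2020.

[9] J. Zhou, C. You, X. Li, K. Liu, S. Liu, Q. Qu, Z. Zhu. Are all losses created equal: a neural collapse perspective. arXiv:2210.02192.

[10] S. Gu, Y. Shen. Geometric analysis of unconstrained feature models with $d=K$. arXiv:2407.10702.

[11] T. Tirer, J. Bruna. Extended unconstrained features model for exploring deep neural collapse. *ICML*, 2022.

[12] H. Dang, T. Tran, S. Osher, H. Tran-The, N. Ho, T. Nguyen. Neural collapse in deep linear networks: from balanced to imbalanced data. arXiv:2301.00437.

[13] H. Liu. The exploration of neural collapse under imbalanced data. arXiv:2411.17278.

[14] J. Jiang, J. Zhou, P. Wang, Q. Qu, D. Mixon, C. You, Z. Zhu. Generalized neural collapse for a large number of classes. arXiv:2310.05351.

[15] J. Alcala, R. Andreeva, V. Kobzar, D. Mixon, S. Na, S. Sule, Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587.

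[16] J. Lu, S. Steinerberger. Neural collapse with cross-entropy loss. arXiv:2012.08465.

[17] J. Benedetto, M. Fickus. Finite normalized tight frames. *Adv. Comput. Math.* 18 (2003), 357–385.

[18] D. Mixon, T. Needham, C. Shonkwiler, S. Villar. Three proofs of the Benedetto–Fickus theorem. arXiv:2112.02916.

[19] P. Delsarte, J. Goethals, J. Seidel. Spherical codes and designs. *Geom. Dedicata* 6 (1977), 363–388.

[20] Y. Mimura. A construction of spherical 2-design. *Graphs Combin.* 6 (1990), 369–372.

[21] Q. Li, Z. Zhu, G. Tang. Geometry of factored nuclear norm regularization. arXiv:1704.01265.

[22] W. Ouyang, T. K. Pong, M.-C. Yue. Burer–Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349.

[23] C. Bayer, J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134 (2006), 3035–3040.

[24] G. Golub. Some modified matrix eigenvalue problems. *SIAM Review* 15 (1973), 318–334.

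# Appendices

**Notation and organization.** Appendix A proves Theorem 3.1, Appendix B proves Theorems 3.2 and 3.3, and Appendix C proves Theorem 3.4. All three use a reduced objective $\Phi$, which Lemma A.1 shows to be equivalent to $f$.

Let $e=\mathbf 1/\sqrt K$ and define

$$
\psi(\ell)=-\frac{\tau^2\ell}{1+\beta\ell},\qquad J(L)=\sum_{k=1}^K\psi(L_{kk})+\operatorname{tr}(I-L)^{-1},\qquad \Phi(A)=J(\rho ee^\top+AA^\top).
$$

The domain of $\Phi$ is the open set of $A\in\mathbb R^{K\times d}$ for which $L=\rho ee^\top+AA^\top\prec I$. The function $\psi''$ is positive and decreasing, and $J$ is strictly convex. Put

$$\Gamma=(I-L)^{-1},\qquad x_k=-\psi'(L_{kk})=\frac{\tau^2}{(1+\beta L_{kk})^2},\qquad X=\operatorname{diag}(x_1,\dots,x_K).$$

Then $\nabla J=\Gamma^2-X$ and $\nabla\Phi=2(\Gamma^2-X)A$. With $\delta=\Delta A^\top+A\Delta^\top$, half the Hessian form of $\Phi$ is

$$
\mathcal H(\Delta)=\operatorname{tr}\Delta^\top(\Gamma^2-X)\Delta+\operatorname{tr}(\Gamma^2\delta\Gamma\delta)+\tfrac12\sum_k\psi''(L_{kk})\delta_{kk}^2. \tag{2}
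$$

One special case will recur. Suppose a column $a$ of $A$ satisfies $\Gamma a=ta$ and $\|a\|^2=1-1/t$. If $\Delta$ has $z\perp a$ in that column and zeros elsewhere, then

$$
\mathcal H(\Delta)=z^\top\big(t\Gamma^2+t(t-1)\Gamma-X\big)z+2\sum_k\psi''(L_{kk})z_k^2a_k^2. \tag{3}
$$

Finally, let $\tilde A=[A,\sqrt\rho\,e]$ and $\Sigma=\tilde A^\top\tilde A$. The matrices $L$ and $\Sigma$ have the same nonzero eigenvalues, so

$$\operatorname{tr}(I-L)^{-1}=\operatorname{tr}(I-\Sigma)^{-1}+K-d-1. \tag{4}$$

We write $\odot$ for the entrywise product, and $\varphi[y,y']$ and $\varphi[y,y',y'']$ for divided differences.

## A Proof of Theorem 3.1

### A.1 Main Proof

Lemma A.1 gives $h_{k,i}=\bar h_k$. If $\tau\le1+\beta\rho/K$, Lemma A.2 shows that $A=0$ is the only minimizer of $\Phi$, so $W=0$ and $H=0$. Now assume $\tau>1+\beta\rho/K$, which is equivalent to $t_d>1$ for any $d$.

**Case $d\ge K$.** A direct calculation shows that $t_{K-1}\le1+1/\lambda_b$ if and only if $t_*\le1+1/\lambda_b$. If these hold, take $t=t_{K-1}$ and

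$$L=\rho ee^\top+(1-1/t)(I-ee^\top).$$

Then $X=t^2I$ and $\Gamma^2-X=\big((1+1/\lambda_b)^2-t^2\big)ee^\top\succeq0$. Otherwise take $t=t_*$ and $L=(1-1/t)I\succ\rho ee^\top$, for which $\Gamma^2=X=t^2I$. In both situations Lemma A.3 shows that $L$ is the unique optimal matrix. Note that $L-\rho ee^\top$ has rank at least $K-1$.

**Case $d\le K-1$.** The set $\mathcal P_{K,d}$ is nonempty by Section 2.2. By Lemma A.2, the minimizers are exactly the $A$ with $AA^\top=(1-1/t)P$, where $t=t_d$ and $P\in\mathcal P_{K,d}$. For these,

$$X=t^2I,\qquad \Gamma=I+ee^\top/\lambda_b+(t-1)P.$$

In every case, Lemma A.1 gives $\bar H^\top\bar H=K\lambda_W(\Gamma-I-ee^\top/\lambda_b)$, which is the stated Gram matrix. Also $X=t^2I$, and $\Gamma$ acts as $t$ on the range of $\bar H^\top$. Formula (5) then gives $W=\sqrt{n\lambda_H/\lambda_W}\,\bar H^\top$ and the stated bias. Conversely, a triple with the stated properties has an optimal $L$ and satisfies (5), so it is a global minimizer. ∎

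### A.2 Supporting Lemmas

**Lemma A.1 (Reduction).** *Put $V=\bar H^\top/\sqrt{K\lambda_W}$. There is a diffeomorphism $V\mapsto A$ from $\mathbb R^{K\times d}$ onto the domain of $\Phi$ such that $\Gamma=I+ee^\top/\lambda_b+VV^\top$. A triple is a critical point of $f$ if and only if $A$ is a critical point of $\Phi$, all $h_{k,i}$ equal $\bar h_k$, and*

$$W=\frac{\lambda}{\sqrt{K\lambda_W}}X^{1/2}\Gamma^{-1}V,\qquad b=\frac{\lambda}{K\lambda_b}X^{1/2}\Gamma^{-1}\mathbf 1. \tag{5}$$

*The same equivalence holds for second-order critical points, local minimizers and global minimizers, with or without a bias.*

*Proof.* Suppose a smooth function $\varphi(u,v)$ is a strictly convex quadratic in $v$, with minimizer $v(u)$. Then $(u,v)$ has one of the four properties exactly when $v=v(u)$ and $u$ has that property for $\min_v\varphi$. For the Hessian this is the Schur complement criterion, and for local minimizers it follows from the continuity of $v(u)$.

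Given $(W,b)$, the optimal $h_{k,i}$ does not depend on $i$. So $f$ and its restriction $\bar f$ to $\{h_{k,i}=\bar h_k\}$ have the same partial minimum over the features. We may therefore work with $\bar f$ and eliminate $(W,b)$.

Let $\tilde V=[V,e/\sqrt{\lambda_b}]$ and $u_j=(\sqrt{K\lambda_W}\,w^j,\sqrt{K\lambda_b}\,b_j)$. Without a bias, omit the last column and entry. Then

$$2K\bar f=\sum_{j=1}^K\Big[\|\tilde Vu_j\|^2+\|u_j\|^2+\beta(\tilde Vu_j)_j^2-2\alpha M(\tilde Vu_j)_j+\alpha M^2\Big]+\lambda^2\|V\|_F^2 .$$

Set $\Gamma=I+\tilde V\tilde V^\top$ and $L=I-\Gamma^{-1}$. The $j$th bracket is minimized when $u_j$ is $\alpha M/(1+\beta L_{jj})$ times the $j$th column of $\tilde V^\top\Gamma^{-1}$, which is (5). Its minimum is $\alpha M^2+\lambda^2\psi(L_{jj})$. Since $\|V\|_F^2-\operatorname{tr}\Gamma$ is constant, $\min_{W,b}2K\bar f$ equals $\lambda^2J(L)$ plus a constant.

Let $\Gamma_0=I+ee^\top/\lambda_b=(I-\rho ee^\top)^{-1}$. The Woodbury identity gives $L=\rho ee^\top+AA^\top$ with

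$$A=\Gamma_0^{-1}V(I+V^\top\Gamma_0^{-1}V)^{-1/2}.$$

This map has the smooth inverse $V=\Gamma_0A(I-A^\top\Gamma_0A)^{-1/2}$. ∎

**Lemma A.2 (Lower bound).** *Let $\omega=\|A\|_F^2/d\in[0,1)$. Then*

$$\Phi(A)\ge\underline\Phi(\omega):=K\psi\Big(\frac{\rho+d\omega}K\Big)+\frac d{1-\omega}+\frac1{1-\rho}+K-d-1 .$$

*Equality holds exactly when the rows of $A$ have equal length, $A^\top A=\omega I$, and $\sqrt\rho\,A^\top e=0$. The function $\underline\Phi$ is strictly convex. Its minimizer is $0$ if $\tau\le1+\beta\rho/K$, and $1-1/t_d$ otherwise.*

*Proof.* Apply Jensen's inequality to $\sum_k\psi(L_{kk})$, using $\operatorname{tr}L=\rho+d\omega$. In (4), average $\Sigma$ over conjugation by $\operatorname{diag}(O,1)$ with $O$ orthogonal. The average is $\operatorname{diag}(\omega I,\rho)$, and $\operatorname{tr}(I-\Sigma)^{-1}$ is invariant and strictly convex. This proves the bound and its equality case. The last claim follows from

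$$\underline\Phi'(\omega)=d\Big[(1-\omega)^{-2}+\psi'\Big(\frac{\rho+d\omega}{K}\Big)\Big].\qquad∎$$

**Lemma A.3 (Convex certificate).** *If $(\Gamma^2-X)A=0$ and $\Gamma^2-X\succeq0$, then $L$ is the unique minimizer of $J$ on $\{\rho ee^\top\preceq L\prec I\}$, so $A$ is a global minimizer of $\Phi$. These conditions hold at every second-order critical point with $\operatorname{rank}A<d$ or $\operatorname{rank}A=K$.*

*Proof.* For feasible $L'$ we have $\langle\nabla J(L),L'-L\rangle=\langle\Gamma^2-X,L'-\rho ee^\top\rangle\ge0$, and $J$ is strictly convex. If $Au=0$ for a unit vector $u$, then (2) gives $\mathcal H(zu^\top)=z^\top(\Gamma^2-X)z$ for every $z$. If $A$ has rank $K$, criticality gives $\Gamma^2=X$. ∎

## B Proofs of Theorems 3.2 and 3.3

By Lemmas A.1 and A.3, it suffices to consider second-order critical points $A$ of $\Phi$ with $\operatorname{rank}A=d<K$. In this appendix, $\omega(\theta)=1-\theta^{-1/2}$. This function is increasing and concave.

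### B.1 A Spectral Description of Critical Points

**Lemma B.1 (Auxiliary coordinates).** *Let $0<\rho<1$, and let $A$ be a critical point of rank $d$. After multiplying $A$ on the right by an orthogonal matrix, there are distinct numbers $\xi_1,\dots,\xi_\nu>0$, with $\nu\ge1$, and a unit vector $\hat e\in\mathbb R^{K+\nu}$ with the following properties. They depend only on $\Sigma$. The entries of $\hat e$ are positive, and the first $K$ equal $\sqrt{\rho/K}$. Let*

$$\hat X=\operatorname{diag}(x_1,\dots,x_K,-\xi_1,\dots,-\xi_\nu),$$

*and let $T$ be the compression of $\hat X$ to $\hat e^\perp$. Then $T$ has an orthonormal eigenbasis $(g_j)$, with eigenvalues $(\theta_j)$, such that:*

*(a) For $i\le d$, we have $\theta_i>1$, and the $i$th column of $A$ consists of the first $K$ entries of $\sqrt{\omega(\theta_i)}\,g_i$.*

*(b) If $\sum_{i\le d<j}B_{ij}\,g_i(k)g_j(k)=0$ for all $k\le K$, then some $\Delta$ satisfies*

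$$\mathcal H(\Delta)\le\sum_{i\le d<j}B_{ij}^2\,\frac{\theta_i-\theta_j}{\omega(\theta_i)} .$$

The proof is in Section B.3. Call $g_1,\dots,g_d$ *active* and the other eigenvectors *inactive*. Put $\omega_j=\omega(\theta_j)$ for active $j$, and $\omega_j=0$ otherwise.

Let $y_1>\dots>y_s>0$ be the distinct values of the $x_k$. *Level $a$* is the set $\{k\le K:x_k=y_a\}$, and $m_a$ is its size. The spectrum of a diagonal matrix compressed to a hyperplane is classical [24]. There are two kinds of eigenvectors.

- **Level eigenvectors.** The eigenspace of $y_a$ is the space $\mathcal E_a$ of vectors supported on level $a$ with sum zero. Write $\mathcal E_a=\mathcal R_a\oplus\mathcal R_a'$ for its active and inactive parts. Their dimensions satisfy $r_a+r_a'=m_a-1$.
- **Secular eigenvectors.** The other eigenvalues are the zeros of $\theta\mapsto\hat e^\top(\hat X-\theta)^{-1}\hat e$. Exactly one lies strictly between any two consecutive distinct diagonal entries of $\hat X$. Its eigenvector is proportional to $(\hat X-\theta_j)^{-1}\hat e$, so $g_j(k)=c_j/(x_k-\theta_j)$ for $k\le K$, with $c_j\ne0$.

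We call the secular eigenvalue $\zeta_a$ directly below $y_a$, together with its eigenvector, *gap $a$*. Thus

$$y_1>\zeta_1>y_2>\dots>y_s>\zeta_s .$$

The other $\nu-1$ secular eigenvalues are negative, hence inactive. There are $K$ level eigenvectors and gaps in total, and $K-d$ of them are inactive.

Let $\pi_a(j)$ be the average of $g_j(k)^2$ over level $a$. It equals $c_j^2/(y_a-\theta_j)^2$ for a secular eigenvector, $1/m_a$ for an eigenvector in $\mathcal E_a$, and $0$ for the other level eigenvectors. Solving the definition of $x_k$ for $L_{kk}$ gives

$$\sum_j\omega_jg_j(k)^2=\eta(x_k),\qquad \eta(x):=\frac{\tau x^{-1/2}-1}{\beta}-\frac\rho K . \tag{6}$$

The function $\eta$ is strictly decreasing and strictly convex. Secular eigenvectors are constant on each level. Hence (6) shows that the projection onto $\mathcal R_a$ has constant diagonal on level $a$, and so does the projection onto $\mathcal R_a'$.

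Computing the diagonals of $\Pi=I-\hat e\hat e^\top$ and $\Pi\hat X\Pi$ gives

$$\sum_j\pi_a(j)=1-\frac\rho K,\qquad \sum_j\theta_j\pi_a(j)=\Big(1-\frac{2\rho}K\Big)y_a+\frac\rho K\hat e^\top\hat X\hat e. \tag{7}$$

Define the *active mass* of level $a$ by $p_a=\sum_{j\le d}\pi_a(j)$. Then

$$\frac{r_a}{m_a}\le p_a\le1-\frac{r_a'}{m_a},\qquad \sum_{a:\,r_a=0}m_ap_a\le\#\{\text{active gaps}\}. \tag{8}$$

### B.2 Main Proofs

**Proof of Theorem 3.2.** Here $\rho=0$. Rotate $A$ so that its columns $a_i$ are orthogonal. Then $\Gamma a_i=(1-\|a_i\|^2)^{-1}a_i$, and criticality gives $Xa_i=\Gamma^2a_i$. So each column is supported on one level $a$ of $X$ and has squared length $\omega(y_a)$.

Suppose $s\ge2$. The diagonal of $L$ is larger on level 2 than on level 1. In particular, some column $a_i$ is supported on level 2, and $L_{kk}\le\omega(y_2)$ there. The columns supported on level 1 cannot span all vectors on that level, since then $L_{kk}=\omega(y_1)>\omega(y_2)$ on level 1. So there is a unit vector $z$, supported on level 1, with $A^\top z=0$. Formula (3), applied to $a_i$ and $z$, gives $\mathcal H=y_2-y_1<0$, a contradiction.

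Hence $s=1$. Then equality holds in Lemma A.2 with $\omega=\omega(y_1)$, and $\underline\Phi'(\omega)=0$. So $A$ is a global minimizer.

If $\tau>1$, the convex problem in Lemma A.3 has the solution $(1-1/t_*)I$, of rank $K$. This gives the tight frame claim for $d=K$. For $d<K$ it shows that global minimizers have rank $d$, so the preceding argument applies to them. ∎

**Proof of Theorem 3.3.** We have $d\ge2$ and $K-d\ge3$. We use the first-order restrictions of Lemma B.2, in particular $p_1<\dots<p_s$, and the second-order restrictions of Lemmas B.3 and B.4.

**Case I: $r_1'>0$.** By Lemma B.3 with $z=y_1$, we have $r_a=0$ for $a\ge2$, and at most one gap is active.

Suppose no gap is active. Then $p_a=0$ for $a\ge2$, which forces $s=1$. The rows of $A$ have equal length, $A^\top e=0$, and $A^\top A=\omega(y_1)I$. Also $\underline\Phi'(\omega(y_1))=0$. By Lemma A.2, $A$ is a global minimizer.

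Suppose one gap is active. Then $r_1=d-1\ge1$. By Lemma B.4(c), $r_1'+1$ divides $m_1$, and $p_1\ge1/2$. Every other level has $p_a>1/2$, so (8) gives $K-m_1\le1$. Thus

$$r_1'+1=m_1-d+1\in\{K-d,\;K-d+1\},$$

and this number divides $m_1-(r_1'+1)=d-1$. Moreover $r_1'\ge2$, so $A$ is not a local minimizer, again by Lemma B.4(c).

Both parts of the theorem therefore hold in Case I. We show that no other case occurs. Assume $r_1'=0$. Then $s\ge2$, because $K-d\ge3$, and gap 1 is inactive by Lemma B.2(b).

**Case II: $m_1=1$.** First suppose $r_2'>0$. Lemma B.3 with $z=y_2$ shows that $r_a=0$ for $a\ge3$ and that at most one gap is active. Thus $r_2\ge d-1\ge1$, and Lemma B.4(a) shows that no gap is active. Then $p_a=0$ for $a\ge3$, so $s=2$ and $r_2=d$.

Let $\ell_1,\ell_2$ be the values of $L_{kk}$ on the two levels, and write $\omega=\omega(y_2)$. Then $\ell_2-\ell_1=\omega d/(K-1)$. Since $\psi''$ is decreasing,

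$$y_1-y_2\ge\psi''(\ell_2)\,\frac{\omega d}{K-1}.$$

List level 1 first, and let $z$ be the unit vector proportional to $(K-1,-1,\dots,-1)$. It is orthogonal to $e$ and to the columns of $A$, so $\Gamma z=z$. Formula (3), with $t^2=y_2$, gives

$$\mathcal H=-\frac{K-1}K(y_1-y_2)+\frac{2\omega\psi''(\ell_2)}{K(K-1)}\le\frac{\omega\psi''(\ell_2)}K\Big(\frac2{K-1}-d\Big)<0,$$

a contradiction.

Now suppose $r_2'=0$. Then $s\ge3$, because $K-d\ge3$, and gap 2 is inactive by Lemma B.2(e). By Lemma B.3 with $z=\zeta_2$, we have $r_a=0$ for $a\ge3$, and the number $q$ of active gaps is at most 1. From $d=m_2-1+q$ we get $m_2\ge2$, so $p_2\ge1/2$. The levels $a\ge3$ contain $K-d-2+q\ge1+q$ coordinates and have $p_a>1/2$. Then (8) gives $(1+q)/2<q$, which is impossible.

**Case III: $m_1\ge2$.** Now $p_1\ge1/2$, so $p_a>1/2$ for $a\ge2$. If $r_a'>0$ for some $a\ge2$, then $r_a'\ge m_a/2$. This is immediate if $r_a=0$, and follows from Lemma B.4(b) otherwise. It contradicts (8). Hence all $r_a'$ vanish, and at least three gaps are inactive.

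Let gap $a$ be the second inactive gap. By Lemma B.3 with $z=\zeta_a$, all levels after $a$ are singletons, and at most one later gap is active. By Lemma B.2(c), no two consecutive gaps among $a,\dots,s$ are inactive. Since a third inactive gap exists, gap $a+1$ is active, gap $a+2$ is inactive, and $s=a+2$.

Gaps $2,\dots,a-1$ are active, so Lemma B.2(d) gives $a\le3$. If $a=2$, only one gap is active, and (8) gives $p_3+p_4\le1$, which is false. So $a=3$ and $s=5$, and the active gaps are 2 and 4. Let $u_c$ and $v_c$ be the absolute values of their eigenvectors on level $c$. Then

$$p_c=1-\frac1{m_c}+u_c^2+v_c^2,\qquad u_1<u_2,\qquad u_3>u_4>u_5 .$$

From $p_4<p_5$ we get $v_4<v_5$, so $v_4^2<1/2$. From $p_3<p_4$ we then get $1-1/m_3<1/2$, so $m_3=1$. By (8), the active masses of the singleton levels sum to at most 2. Hence $m_2\ge2$ and $p_3<2/3$, which forces $m_1=m_2=2$.

The eigenvector of gap 2 has one sign on levels 1 and 2, and the opposite sign on all other coordinates, including the auxiliary ones. It is orthogonal to $\hat e$, so

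$$2u_1+2u_2\ge u_3+u_4+u_5. \tag{9}$$

Put $w^2=u_4^2+u_5^2$ with $w>0$. Sum the inequality $p_c>1/2+u_2^2$ over $c\in\{4,5\}$ and over $c\in\{3,4,5\}$. Since $v_3^2+v_4^2+v_5^2\le1$, we obtain

$$w^2>2u_2^2,\qquad u_3^2+w^2>\tfrac12+3u_2^2 .$$

Combining the second inequality with $2u_1^2+2u_2^2+u_3^2+w^2\le1$ gives

$$u_3^2+w^2>2u_1^2+8u_2^2.$$

In particular $u_3^2\ge(u_3^2+w^2)/3>2u_2^2$. Expanding $(u_3^2-2u_2^2)(w^2-2u_2^2)>0$ gives $u_3^2w^2>12u_2^4$, so $u_3w>3u_2^2$. Therefore

$$(u_3+u_4+u_5)^2\ge(u_3+w)^2>2u_1^2+14u_2^2\ge(2u_1+2u_2)^2,$$

which contradicts (9). ∎

This proof does not assume that designs exist. When $\tau>1+\beta\rho/K$, a global minimizer has rank $d$, by Lemma A.3 and the case $d\ge K$ of Section A.1. It must then fall under the first alternative of Case I. This shows that $\mathcal P_{K,d}\ne\emptyset$ for $2\le d\le K-3$.

### B.3 Supporting Lemmas

**Proof of Lemma B.1.** Let $G=(I-\Sigma)^{-1}$. Rotate $A$ so that

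$$G^2=\begin{pmatrix}\Theta&q\\q^\top&\theta_0\end{pmatrix},\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_d).$$

Since $G^2\succeq I+2\Sigma$ and the columns $a_i$ of $A$ are nonzero, $\theta_i>1$. Since $\Gamma^2\tilde A=\tilde AG^2$, criticality reads

$$Xa_i=\theta_ia_i+q_i\sqrt\rho\,e. \tag{10}$$

*Construction.* For $\xi>0$, block inversion gives $R_\xi:=(G^2+\xi)^{-1}=R_\xi^0+h_\xi h_\xi^\top$, where

$$R_\xi^0=\begin{pmatrix}(\Theta+\xi)^{-1}&0\\0&0\end{pmatrix},\qquad h_\xi=\sigma_\xi^{-1/2}\begin{pmatrix}-(\Theta+\xi)^{-1}q\\1\end{pmatrix},$$

and $\sigma_\xi=\theta_0+\xi-q^\top(\Theta+\xi)^{-1}q>0$. Let $d\mu=\pi^{-1}\xi^{-1/2}d\xi$ on $(0,\infty)$, so that $\int(\theta+\xi)^{-1}d\mu=\theta^{-1/2}$ for $\theta>0$. Then $\int R_\xi\,d\mu=I-\Sigma$, which means

$$\Sigma+\int h_\xi h_\xi^\top d\mu=\operatorname{diag}\big(\omega(\theta_1),\dots,\omega(\theta_d),1\big). \tag{11}$$

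We use the Richter–Tchakaloff theorem [23]: given a finite positive measure and finitely many integrable functions, some finitely supported positive measure gives these functions the same integrals. Apply it to $\sigma_\xi^{-1}d\mu$, which has mass $1-\rho>0$. We obtain distinct $\xi_l>0$ and weights $\mu_l>0$ such that the vectors $h_l=\sqrt{\mu_l}\,h_{\xi_l}$ satisfy

$$\sum_lh_lh_l^\top=\int h_\xi h_\xi^\top d\mu,\qquad \sum_l\frac{h_lh_l^\top}{\theta_i+\xi_l}=\int\frac{h_\xi h_\xi^\top}{\theta_i+\xi}\,d\mu\quad(i\le d). \tag{12}$$

Append the rows $h_l^\top$ to $\tilde A$, and call the resulting columns $\hat a_1,\dots,\hat a_d,\hat e$. By (11), they are orthogonal, with squared lengths $\omega(\theta_1),\dots,\omega(\theta_d),1$. By (10) and the form of $h_\xi$, we have $\hat X\hat a_i=\theta_i\hat a_i+q_i\hat e$. Thus $T\hat a_i=\theta_i\hat a_i$, which proves (a).

*Hessian bound.* Let $\hat\Delta$ have $i$th column $\omega(\theta_i)^{-1/2}\sum_{j>d}B_{ij}g_j$. Let $\Delta$ consist of its first $K$ rows, and denote the other rows by $\Delta_l^\top$. The hypothesis of (b) says that $\delta_{kk}=0$ for all $k$. Expanding (4) to second order gives

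$$\mathcal H(\Delta)=\operatorname{tr}(\Delta\Theta\Delta^\top)-\operatorname{tr}(\Delta^\top X\Delta)+Q,\qquad Q=\operatorname{tr}(G^2SGS)\ge0,$$

where $S=\tilde A^\top[\Delta,0]+[\Delta,0]^\top\tilde A$. The columns of $\hat\Delta$ are orthogonal to all $\hat a_i$ and to $\hat e$. Hence, with $\tilde\Delta_l=(\Delta_l,0)$,

$$S=-\sum_l\big(h_l\tilde\Delta_l^\top+\tilde\Delta_lh_l^\top\big).$$

Put $Z=G^2SG+GSG^2$, so that $\operatorname{tr}(ZS)=2Q$. In an eigenbasis of $G$ with eigenvalues $\gamma_a$,

$$Z_{ab}=\gamma_a\gamma_b(\gamma_a+\gamma_b)S_{ab},\qquad \int\frac{d\mu}{(\gamma_a^2+\xi)(\gamma_b^2+\xi)}=\frac1{\gamma_a\gamma_b(\gamma_a+\gamma_b)} .$$

It follows that $\int\operatorname{tr}(ZR_\xi ZR_\xi)\,d\mu=2Q$. Substitute $R_\xi=R^0_\xi+h_\xi h_\xi^\top$ and keep only the two cross terms, since the other two are nonnegative. By (12), this yields

$$Q\ge\sum_lh_l^\top ZR_{\xi_l}^0Zh_l.$$

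The Cauchy–Schwarz inequality now gives

$$Q=-\sum_l\tilde\Delta_l^\top Zh_l\le\Big(\sum_l\Delta_l^\top(\Theta+\xi_l)\Delta_l\Big)^{1/2}Q^{1/2}.$$

So $Q\le\sum_l\Delta_l^\top(\Theta+\xi_l)\Delta_l$, and therefore

$$\mathcal H(\Delta)\le\operatorname{tr}(\hat\Delta\Theta\hat\Delta^\top)-\operatorname{tr}(\hat\Delta^\top\hat X\hat\Delta).$$

The right side is the sum in (b). ∎

**Lemma B.2 (First-order restrictions).** *In the setting of Section B.1:*

*(a) $p_1<p_2<\dots<p_s$.*

*(b) If $s\ge2$ and $r_1'=0$, then gap 1 is inactive.*

*(c) If $2\le a\le s$ and $r_a=0$, then gaps $a-1$ and $a$ are not both inactive.*

*(d) If $2\le a\le s-1$ and $r_{a-1}'=r_a'=r_{a+1}'=0$, then gaps $a-1$ and $a$ are not both active.*

*(e) If $s\ge3$, $K-d\ge2$, $m_1=1$ and $r_2'=0$, then gap 2 is inactive.*

*Proof.* (a) For $a<s$, the formulas for $\pi_a(j)$ show that

$$\pi_a(j)\ge\pi_{a+1}(j)\ \text{ if }\theta_j>\zeta_a,\qquad \pi_a(j)\le\pi_{a+1}(j)\ \text{ if }\theta_j<\zeta_a. \tag{13}$$

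Let $\omega^*=\max\{\omega(\zeta_a),0\}$. By (6), (13) and the monotonicity of $\omega$,

$$0>\eta(y_a)-\eta(y_{a+1})=\sum_{j\le d}\omega_j\big(\pi_a(j)-\pi_{a+1}(j)\big)\ge\omega^*(p_a-p_{a+1}).$$

(b) Otherwise all inactive eigenvalues lie below $\zeta_1$. Then (13) and the first identity in (7) give $p_1\ge p_2$, contrary to (a).

(c) Suppose both gaps are inactive. If $a=s$, all active eigenvalues exceed $\zeta_{s-1}$, and (13) gives $p_{s-1}\ge p_s$, contrary to (a). If $a<s$, consider

$$\varphi(x)=x\Big(\sum_{j\text{ active gap}}\frac{\omega_jc_j^2}{(x-\theta_j)^2}-\eta(x)\Big).$$

It has no pole in $[y_{a+1},y_{a-1}]$. It is strictly convex there, because $x\eta(x)$ is strictly concave and $x/(x-\theta)^2$ has second derivative $(2x+4\theta)/(x-\theta)^4>0$. But (6) gives $\varphi(y_{a\pm1})\le0=\varphi(y_a)$, a contradiction.

(d) Suppose both gaps are active. Let $\chi$ be the affine function that agrees with $\omega$ at $\zeta_a$ and $\zeta_{a-1}$. It has positive slope, and $\chi(y_a)>0$. Regard $\pi_c(j)$ as a function $\pi^j$ of the node $y_c$, and put $D_j=\pi^j[y_{a-1},y_a,y_{a+1}]$. By (7), $\sum_j\chi(\theta_j)D_j=0$.

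Consider an active $j$. If $\theta_j\notin[\zeta_a,\zeta_{a-1}]$, then $D_j\ge0$ and $\omega_j\le\chi(\theta_j)$. If $\theta_j=y_a$, then $D_j<0$ and $\omega_j\ge\chi(\theta_j)$. At the two gaps, $\omega_j=\chi(\theta_j)$. Hence

$$0<\eta[y_{a-1},y_a,y_{a+1}]=\sum_{j\le d}\omega_jD_j\le\sum_{j\le d}\chi(\theta_j)D_j=-\sum_{j>d}\chi(\theta_j)D_j. \tag{14}$$

An inactive eigenvector either vanishes on the three levels, or is secular with $\theta_j\notin[y_{a+1},y_{a-1}]$. In the second case, let $u>v>w$ be the values of $1/(\theta_j-y)$ at $y=y_{a-1},y_a,y_{a+1}$. They have the same sign, and $D_j=c_j^2uvw(u+v+w)>0$. Thus

$$
\begin{aligned}
(\theta_j-y_a)D_j&=c_j^2\big(uw(u+w)+uvw\big)\ge c_j^2\big(uw(u+w)+\tfrac12vw(v+w)\big)\\
&=\pi^j[y_{a-1},y_{a+1}]+\tfrac12\pi^j[y_a,y_{a+1}].
\end{aligned}
$$

By (a) and (7), $\sum_{j>d}\pi^j$ is increasing in $y$. Summing the last display therefore gives $\sum_{j>d}(\theta_j-y_a)D_j>0$. Since also $\sum_{j>d}D_j\ge0$, we get $\sum_{j>d}\chi(\theta_j)D_j>0$. This contradicts (14).

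(e) Gap 1 is inactive by (b). Suppose gap 2 is active, and put $\omega^*=\omega(\zeta_2)$. For $\zeta\in\{\zeta_1,\zeta_2\}$ define

$$\sigma(\zeta)=\sum_{k\le K}\frac1{x_k-\zeta},\qquad \kappa(\zeta)=\sum_{k\le K}\eta[x_k,\zeta],\qquad \gamma(\zeta)=\sum_{l,j}\frac{\omega_jg_j(K+l)^2}{\xi_l+\zeta}.$$

The equation $\hat e^\top(\hat X-\zeta)^{-1}\hat e=0$ gives $\sigma(\zeta)>0$. Strict convexity of $\eta$ gives $\kappa(\zeta_1)>\kappa(\zeta_2)$. Also $\gamma(\zeta_1)\le\gamma(\zeta_2)$. Dividing (6) by $x_k-\zeta$ and summing over $k\le K$ gives

$$\kappa(\zeta)+\eta(\zeta)\sigma(\zeta)=\sum_j\omega_j\,g_j^\top(\hat X-\zeta)^{-1}g_j+\gamma(\zeta). \tag{15}$$

If $\theta_j\ne\zeta$, then $g_j^\top(\hat X-\zeta)^{-1}g_j=1/(\theta_j-\zeta)$. Indeed, $(\hat X-\zeta)g_j-(\theta_j-\zeta)g_j$ is a multiple of $\hat e$, and $g_j$ is orthogonal to $(\hat X-\zeta)^{-1}\hat e$.

All active eigenvalues lie below $\zeta_1$, and $\eta(\zeta_1)>\eta(y_1)\ge0$. So (15) gives

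$$\kappa(\zeta_1)\le-\frac{\omega^*}{\zeta_1-\zeta_2}+\gamma(\zeta_1). \tag{16}$$

At $\zeta_2$, we evaluate the term of gap 2 itself by computing $\operatorname{tr}(\hat X-\zeta_2)^{-1}$ in the orthonormal basis formed by $\hat e$ and the $g_j$. Then (15) becomes

$$\kappa(\zeta_2)=\big(\omega^*-\eta(\zeta_2)\big)\sigma(\zeta_2)+\sum_{\theta_j\ne\zeta_2}\frac{\omega_j-\omega^*}{\theta_j-\zeta_2}-\sum_l\frac{\omega^*}{\xi_l+\zeta_2}+\gamma(\zeta_2).$$

We bound the terms on the right.

- Active eigenvectors with eigenvalue above $\zeta_2$ lie in $\mathcal E_2$ and vanish on level 3. Hence $\eta(\zeta_2)<\eta(y_3)\le\omega^*$, and the first term is nonnegative.
- In the sum over $j$, the active terms are nonnegative, and gap 1 contributes $-\omega^*/(\zeta_1-\zeta_2)$.
- Every other inactive eigenvalue lies below $\zeta_2$ and contributes $\omega^*/(\zeta_2-\theta_j)>0$. There is one between each two consecutive numbers $-\xi_l$. Since $K-d\ge2$, there is another above all of them. Together they contribute at least $\sum_l\omega^*/(\xi_l+\zeta_2)$.

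Therefore $\kappa(\zeta_2)\ge-\omega^*/(\zeta_1-\zeta_2)+\gamma(\zeta_2)$. With (16) this gives $\kappa(\zeta_2)\ge\kappa(\zeta_1)$, a contradiction. ∎

**Lemma B.3 (Ordering of eigenvalues).** *Let $A$ be a second-order critical point and $z\in\mathbb R$. Suppose the inactive eigenvectors with eigenvalue at least $z$ include a level eigenvector or two gaps. Then the active eigenvectors with eigenvalue below $z$ include no level eigenvector and at most one gap.*

*Proof.* The functional $u\mapsto\hat e^\top\hat Xu$ vanishes on every level eigenvector, and on some nonzero combination of any two gaps. If the conclusion fails, its kernel contains nonzero vectors

$$u=\sum_{i\le d,\ \theta_i<z}u_ig_i,\qquad v=\sum_{j>d,\ \theta_j\ge z}v_jg_j .$$

For these, $\hat Xu=Tu$ and $\hat Xv=Tv$. With $B_{ij}=u_iv_j(\theta_i-\theta_j)$ we obtain

$$\sum B_{ij}\,g_i\odot g_j=(\hat Xu)\odot v-u\odot(\hat Xv)=0.$$

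Lemma B.1(b) then gives a direction with $\mathcal H<0$. ∎

**Lemma B.4 (Partly active levels).** *Let $A$ be a second-order critical point, and suppose $r_a\ge1$ and $r_a'\ge1$.*

*(a) There cannot be both an inactive gap above $y_a$ and an active gap below $y_a$.*

*(b) If there is an inactive gap above $y_a$, then $r_a+1$ divides $m_a$. Hence $r_a'\ge m_a/2$.*

*(c) If there is an active gap below $y_a$, then $r_a'+1$ divides $m_a$. Hence $r_a\ge m_a/2$. If also $r_a'\ge2$, then $A$ is not a local minimizer.*

*Proof.* Let

$$\mathcal N=\operatorname{span}\{u\odot v:u\in\mathcal R_a,\ v\in\mathcal R_a'\}\subseteq\mathcal E_a.$$

This space is nonzero, because both projections have positive diagonal on level $a$. In Lemma B.1(b), pairs $(i,j)$ within $\mathcal E_a$ can produce any vector of $\mathcal N$ as $\sum B_{ij}\,g_i\odot g_j$, and they contribute zero to the bound.

A gap eigenvector is a nonzero constant on level $a$. So pairing $\mathcal R_a$ with an inactive gap above $y_a$ produces any nonzero vector of $\mathcal R_a$, with a negative contribution. Likewise, pairing $\mathcal R_a'$ with an active gap below $y_a$ produces any nonzero vector of $\mathcal R_a'$, with a negative contribution. If a nonzero vector of $\mathcal N$ could be cancelled in this way, we would get $\mathcal H<0$. This proves (a). It also shows that $\mathcal N\cap\mathcal U=\{0\}$, where $\mathcal U=\mathcal R_a$ in (b) and $\mathcal U=\mathcal R_a'$ in (c).

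*Divisibility.* Work in $\mathbb R^{m_a}$. Let the columns of $U$ be an orthonormal basis of $\mathcal U$, and let $r=\dim\mathcal U$. The rows $\phi_k\in\mathbb R^r$ of $U$ have equal length and sum to zero.

Since $\mathcal N\cap\mathcal U=\{0\}$, every $c\in\mathbb R^r$ equals $U^\top z$ for some $z\perp\mathcal N$. The condition $z\perp\mathcal N$ says that $z\odot\mathcal U\subseteq\mathcal U\oplus\mathbb R\mathbf 1$. Thus $z_k\phi_k=S\phi_k+c/m_a$, with the symmetric matrix $S=U^\top\operatorname{diag}(z)U$. By the symmetry of $S$,

$$(z_k-z_l)\langle\phi_k,\phi_l\rangle=\langle c,\phi_l-\phi_k\rangle/m_a .$$

As $c$ is arbitrary, distinct rows have nonzero inner product, and any three distinct rows satisfy

$$\frac{\phi_l-\phi_k}{\langle\phi_k,\phi_l\rangle}+\frac{\phi_j-\phi_l}{\langle\phi_l,\phi_j\rangle}+\frac{\phi_k-\phi_j}{\langle\phi_j,\phi_k\rangle}=0 .$$

Three distinct points on a sphere are affinely independent, so the three inner products are equal. The distinct rows are therefore the vertices of a regular simplex. Their affine hull is $\mathbb R^r$, so there are $r+1$ of them. The origin is their circumcenter, hence their centroid. Since $\sum_k\phi_k=0$, uniqueness of barycentric coordinates shows that all vertices occur equally often. Thus $r+1$ divides $m_a$. It is a proper divisor, because $m_a=r_a+r_a'+1$, and this gives the stated inequalities.

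*Failure of local minimality.* In (c), suppose $r=r_a'\ge2$. The rows of $U$ consist of at least two copies of a regular simplex. Apply a small nontrivial rotation to one copy. The new matrix still has orthonormal columns with sum zero and rows of equal length, but it has more than $r+1$ distinct rows.

Use its range as the new $\mathcal R_a'$, and the orthogonal complement in $\mathcal E_a$ as the new $\mathcal R_a$. This gives a matrix $A'$ arbitrarily close to $A$, with the same row lengths and the same $\Sigma$. By (4), $\Phi(A')=\Phi(A)$. If $A$ were a local minimizer, $A'$ would be one too, with the same levels and active gaps. The divisibility argument applied to $A'$ would then give exactly $r+1$ distinct rows, a contradiction. ∎

## C Proof of Theorem 3.4

For parts 1 and 2, view $\Phi$ as a function of the positive semidefinite matrix $Q=AA^\top$ of rank at most $d$. A local minimizer in $Q$ gives a local minimizer in $A$.

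We use the following elementary principle. Suppose $J_\varepsilon=J_0+\varepsilon J_1+O(\varepsilon^2)$ uniformly near the compact set $\mathcal M$ of minimizers of $J_0$, with all functions continuous. Suppose $Q_0$ is a strict local minimizer, but not a global minimizer, of $J_1$ on $\mathcal M$. Then $J_\varepsilon$ has a spurious local minimizer for small $\varepsilon>0$.

To see this, minimize $J_\varepsilon$ over a small compact neighborhood of $Q_0$. Any limit of these minimizers as $\varepsilon\to0$ lies in $\mathcal M$ and has $J_1\le J_1(Q_0)$, so it equals $Q_0$. The minimizers are therefore eventually interior. Their value is at least $\min J_0+\varepsilon J_1(Q_0)+o(\varepsilon)$, which exceeds the value at a point of $\mathcal M$ with smaller $J_1$.

**Part 1.** Take $\varepsilon=\rho$. By Lemma A.2 with $\rho=0$, the set $\mathcal M$ consists of the matrices $(1-1/t)P$, where $t=t_d>1$ and

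$$P=\frac{\sigma\sigma^\top}K\quad(d=1),\qquad P=I-\frac{\sigma\sigma^\top}K\quad(d=K-1),\qquad\sigma\in\{\pm1\}^K .$$

This set is finite, so each of its points is a strict local minimizer of $J_1$ on $\mathcal M$. On $\mathcal M$,

$$J_1=e^\top(\Gamma^2-X)e=(t^2-1)(\|Pe\|^2-1),$$

which is not constant. The principle applies.

**Part 2.** Take $\varepsilon=\beta$, and put $\tau_0=M/\lambda>1$. Then

$$\psi(\ell)=-\tau_0^2\ell+\beta\tau_0^2(\ell^2-2\ell)+O(\beta^2).$$

For $\beta=0$, Lemma A.2 holds without the condition on row lengths. So $\mathcal M$ consists of the matrices $(1-1/\tau_0)P$, with $P=vv^\top$ if $d=1$ and $P=I-ee^\top-vv^\top$ if $d=K-2$. Here $v$ is any unit vector orthogonal to $\mathbf 1$. On $\mathcal M$, the function $J_1$ is a constant plus a positive multiple of $\sum_kv_k^4$.

Let such a vector $v$ take the value $a>0$ on $K_1$ coordinates and the value $-c<0$ on the other $K_2$. Then

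$$\frac ac=\frac{K_2}{K_1},\qquad \sum_kv_k^4=\frac K{K_1K_2}-\frac3K.$$

Let $\varphi$ be a quartic with $\varphi'(x)=4(x-a)(x+c)(x+a-c)$. It is monic and has no cubic term, so $\sum_k\varphi(v_k)-\sum_kv_k^4$ is constant on the constraint set. Moreover,

$$\varphi''(a)=4(a+c)(2a-c),\qquad \varphi''(-c)=4(a+c)(2c-a).$$

Hence $v$ is a strict local minimizer whenever $1/2<K_2/K_1<2$. For $K\ge10$, the choice $K_2=\lfloor K/2\rfloor-1$ satisfies this condition. It gives a larger value than $K_2=\lfloor K/2\rfloor$, so the principle applies.

**Part 3.** Choose $m\in\{K-1,K\}$ such that $m-d+1$ divides $d-1$, and hence $m$. Split $\{1,\dots,m\}$ into $m-d+1$ groups of equal size. Decompose $\mathbb R^K=\mathcal R\oplus\mathcal F\oplus\mathcal B$ orthogonally, as follows.

- $\mathcal R$ consists of the vectors supported on $\{1,\dots,m\}$ with sum zero on each group. It has dimension $d-1$.
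- $\mathcal F$ consists of the vectors supported on $\{1,\dots,m\}$ that are constant on each group and have sum zero.
- $\mathcal B$ consists of the vectors that are constant on $\{1,\dots,m\}$.

*A critical point.* Let the columns of $U$ be an orthonormal basis of $\mathcal R$. Consider the family $A=[\sqrt\omega\,U,w]$ with $\omega>0$ and $w\in\mathcal B$. For $\rho=0$, Lemma A.2 shows that the family contains finitely many global minimizers. One of them has $\omega=1-1/t_d$ and positive entries $w_k$, given by

$$w_k^2=\omega\Big(\frac dK-\frac{d-1}m\Big)\quad(k\le m),\qquad w_K^2=\frac{\omega d}K\quad\text{if }m=K-1 .$$

For small $\rho>0$, the restriction of $\Phi$ to the family therefore has a local minimizer $A$ that tends to this point as $\rho\to0$. The matrices $\Gamma$ and $X$ preserve the three subspaces and are scalar on $\mathcal R$ and on $\mathcal F$. So $\nabla\Phi$ is tangent to the family, and $A$ is a critical point of $\Phi$. Since $e^\top w>0$, it does not attain the bound of Lemma A.2 and is not a global minimizer. By Theorem 3.3 it is not a local minimizer.

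*Its Hessian.* Put $t=1/(1-\omega)$. Criticality on $\mathcal R$ gives $x_k=t^2$ for $k\le m$. On $\mathcal B$ we have $L=\rho ee^\top+ww^\top$. Expanding $\Gamma^2$ as a power series in $L$ shows that $\Gamma^2w=\theta w+c\mathbf 1$ with $c>0$. Hence $x_k=\theta+c/w_k$. Since $w_K\ge w_1$, it follows that $X\preceq t^2I$.

Directions $A\Omega$ with $\Omega$ skew-symmetric lie in the kernel of the Hessian. Modulo these, every direction has the form

$$\Delta=\big[\,U(s_0I+S)+Z,\ \ v+w'\,\big].$$

Here $s_0\in\mathbb R$, the matrix $S$ is symmetric with trace zero, the columns of $Z$ lie in $\mathcal F\oplus\mathcal B$, $v\in\mathcal F$, and $w'\in\mathcal B$. The first two terms of (2) split into separate contributions from $(s_0,w')$, $S$, $Z$ and $v$. The last three are as follows.

- $S$ contributes $4\omega t^3\|S\|_F^2$.
- Each column $z$ of $Z$ contributes the first term of (3). This is nonnegative, because $\Gamma\succeq I$ and $X\preceq t^2I$.
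- $v$ contributes $\epsilon_\rho\|v\|^2$, where $\epsilon_\rho=1-t^2+w^\top(\Gamma+\Gamma^2)w$ tends to $0$ as $\rho\to0$.

The last term of (2) splits over the components of $\operatorname{diag}\delta$ in $\mathcal R$, $\mathcal F$ and $\mathcal B$. The pair $(s_0,w')$ affects only the $\mathcal B$ component, $Z$ only the $\mathcal R$ component, $v$ only the $\mathcal F$ component, and $S$ only the $\mathcal R$ and $\mathcal F$ components. Let $\Pi_{\mathcal F}$ be the projection onto $\mathcal F$. Dropping the nonnegative $\mathcal R$ component gives

$$
\mathcal H(\Delta)\ge\mathcal H([s_0U,w'])+4\omega t^3\|S\|_F^2+2\psi''(L_{11})\big\|w_1v+\sqrt\omega\,\Pi_{\mathcal F}\operatorname{diag}(USU^\top)\big\|^2+\epsilon_\rho\|v\|^2 .
$$

The first term is nonnegative, because $A$ is a local minimizer within the family. The next two terms form a positive definite quadratic form in $(S,v)$, uniformly as $\rho\to0$, so they dominate the last term for small $\rho$. Thus $A$ is a second-order critical point, and Lemma A.1 transfers the conclusion to $f$. ∎
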